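\documentclass[preprint,review,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\nO}{\mathrm{O}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{On evaluation of permanents without subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\end{frontmatter}

Let $A=(a_{ij})$ be an $m\times n$ matrix, $2\le m\le n$, over a semiring, whose multiplication may be noncommutative. Writing $M=\{1,\ldots,m\}$ and $N=\{1,\ldots,n\}$, the {\em permanent} of $A$ is
\[
  \per A \;=\; \sum_{x} a_{1x_1}a_{2x_2}\cdots a_{mx_m}\,,
\]
where $x$ ranges over the injections from $M$ to $N$. Bj\"orklund, Husfeldt, Kaski, and Koivisto \cite{BHKK} evaluate it, for $n$ much larger than $m$, with about $n^{m}$ operations in semirings and about $n^{m/2}$ in rings. Kaski, Koivisto, and Korhonen \cite{KKK} later reached $n^{m/2+\nO(1)}$ in every semiring. To our knowledge, this meet-in-the-middle bound has remained the best available without subtraction.

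We show that meeting in the middle is not optimal, even when nothing can cancel. In arbitrary semirings we lower the exponent from $m/2$ to $0.49m$. When the entries are matrices over a commutative semiring and we count scalar operations, we lower it to $\eps m$ for every fixed $\eps>0$, at the price of obtaining the result multiplied by a known power of two. The second method also gives subtraction-free algorithms that sum over all paths, matchings, or other thin subgraphs with $m$ vertices.

Our algorithms use additions, multiplications, and the constants $0$ and $1$. {\em Time} counts these operations, and {\em space} counts the semiring elements stored in addition to the input. Hidden constants may depend on $\eps$. Logarithms are binary, and $[P]$ is $1$ if $P$ holds and $0$ otherwise.

\begin{thm}\label{thm:main}
Let $A$ be an $m\times n$ matrix, $2\le m\le n$.
\begin{enumerate}
\item[(i)] In every semiring, $\per A$ can be computed in time and space $m^{\nO(m)}n^{0.49m+\nO(1)}$.
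\item[(ii)] Fix $\eps>0$, and let the entries of $A$ be $d\times d$ matrices over a commutative semiring $R$. For an integer $c=c(\eps,m,n)\ge0$, the matrix $2^c\per A$ can be computed in time $m^{\nO(m)}n^{\eps m}(nd)^{\nO(1)}$ and space $\nO(d^2)$, both measured in $R$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:sub}
Fix $\eps>0$. Let $H$ be a graph on $M$ of treewidth $\tau$, and let each edge $ij$ of $H$ carry a function $W_{ij}$ from $N\times N$ to a commutative semiring. For an integer $c=c(\eps,H,n)\ge0$, the sum over all injections
\[
  2^c\sum_{x}\ \prod_{ij\in E(H)}W_{ij}(x_i,x_j)
\]
can be computed in time $m^{\nO(m)}n^{\eps m+\nO(\tau+1)}$ and space $\nO(1)$.
\end{thm}

The factor $2^c$ is removed by one multiplication if the semiring contains $1/2$, and by one exact division in the natural numbers. In particular, the polynomial that enumerates the $m$-vertex paths of $K_n$ has monotone arithmetic circuits of size $m^{\nO(m)}n^{\eps m+\nO(1)}$. The factor is also harmless in the semiring of pairs (maximum weight, number of ways to attain it). So the heaviest $m$-vertex paths of a graph with arbitrary real edge weights can be counted within the same number of operations, where the bound of \cite{KKK} is $n^{m/2+\nO(1)}$.

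Earlier work suggested that subtraction would be needed to get below $n^{m/2}$. Alon and Gutner \cite{AG} proved that exact counting by colour coding takes $\Omega(n^{\lfloor m/2\rfloor})$ colourings. Bj\"orklund, Kaski, and Kowalik \cite{BKK} evaluated sums over three disjoint sets of total size $m$ in time $n^{0.455m+\nO(1)}$ using fast matrix multiplication, and showed it to be necessary for such a speedup by trilinear algorithms. Curticapean, Dell, and Marx \cite{CDM} counted subgraphs with $m$ edges in time $m^{\nO(m)}n^{0.174m+o(m)}$ by M\"obius inversion. Most recently, preprints of Anthropic and OpenAI refuted the Exponential Time Hypothesis by contracting tensor networks in subexponential time; we follow the account of Gaspers \cite{Gaspers}. With M\"obius inversion, these algorithms yield exponents $\eps m$ in commutative {\em rings}, so our contribution lies entirely in doing without subtraction.

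We borrow three ideas. Hrube\v{s}'s sum-of-squares identities \cite{HrubesSOS}, and the crossing lemma in \cite{Gaspers}, split two crossing equality tests into two parts that have low rank across different cuts. From the Anthropic algorithm, as presented in \cite{Gaspers}, we take the scheme that amplifies such a saving by grouping nodes into a grid and merging either its rows or its columns. The use of a large positive polynomial to absorb signs appears in Hrube\v{s} \cite{HrubesEps}. The two parts in the crossing lemma, however, have exponentially large entries of both signs. Our new ingredients are splittings into $0/1$-valued parts (Lemmas~\ref{lem:cross} and~\ref{lem:network}), and an identity showing that an inequality test contains enough positive weight to absorb a bounded number of signs (Lemma~\ref{lem:slack}).

\medskip
We start with two tools common to all the proofs. By adding zero columns we may take $N=\{0,1\}^k$, where $k=\log n+\nO(1)$ is a multiple of any desired constant. Factors $(k+1)^{\nO(m)}$ will be absorbed, since they are at most $2^{\nO(m)}n^{\xi m}$ for every fixed $\xi>0$.

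The first tool classifies injections by their prefixes, as does the tree projection of \cite{KKK}. For an injection $x$ and a string $u$, let $B(u)$ be the set of rows $i$ such that $x_i$ begins with $u$. A {\em stopping rule} is a condition on $|u|$ and $|B(u)|$ that holds whenever $|B(u)|=1$. Starting from the empty string, discard $u$ if $B(u)$ is empty, and call $u$ a {\em leaf} if the rule holds. Otherwise call $u$ {\em inner} and continue with $u0$ and $u1$. The {\em skeleton} of $x$ is the set of pairs $(u,B(u))$ over all leaves $u$. The sets $B(u)$ of the leaves, called {\em blocks}, partition $M$.

\begin{lem}\label{lem:skeleton}
The injections with a given skeleton are exactly the maps $x$ such that, for each of its pairs $(u,B)$, the values $x_i$ with $i\in B$ are distinct and begin with $u$. At most $(m(k+1))^{2m}2^{I}$ skeletons have at most $I$ inner strings.
\end{lem}

The first claim holds because no leaf is a prefix of another, and the leaves with their blocks determine every set $B(u)$ that the process examines. For the second, specify the partition into blocks, in at most $m^m$ ways, and order the blocks by least row. For each leaf specify its length. For each leaf but the first, also specify an earlier leaf with which it has the longest common prefix, and the length of that prefix. This gives at most $m(k+1)^2$ choices per leaf. The bit after the common prefix is forced, and every remaining bit follows an inner string not met before. This proves the lemma. To count inner strings, we let each inner $u$ {\em charge} $1/|B(u)|$ to every row in $B(u)$.

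The second tool is a fingerprint whose false matches have a useful form. Let $\mathrm{h}$ be the binary entropy function and $\rho\le1/2$. If $\mu\le(1-\mathrm{h}(\rho))\nu$, then Gilbert's greedy construction \cite{Gilbert} gives sets $S_\alpha\subseteq\{1,\ldots,\nu\}$, indexed by $\alpha\in\{0,1\}^\mu$, whose pairwise symmetric differences have size at least $\rho\nu$. For $z,w\in\{0,1\}^\nu$, let $F(\alpha,z,w)$ be the pair of strings obtained from $(z,w)$ by exchanging their bits in the positions of $S_\alpha$. It has only $2\nu$ bits, as $\alpha$ is not recorded. With $S=S_\alpha\mathbin{\triangle}S_{\alpha'}$ we have
\begin{equation}\label{eq:match}
 F(\alpha,z,w)=F(\alpha',z',w')
 \iff
 \begin{cases}
   z=w' \text{ and } w=z' & \text{on } S,\\
   z=z' \text{ and } w=w' & \text{off } S.
 \end{cases}
\end{equation}
For $\alpha=\alpha'$, a match thus means that $(z,w)=(z',w')$. For $\alpha\ne\alpha'$, it means that at least $\rho\nu$ positions have been paired up the other way.

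\medskip
We turn to arbitrary semirings. The saving comes from two inequality tests that cross each other. Given a split of some variables into two sides, a {\em rectangle} is a product of a set of values for one side and a set of values for the other.

\begin{lem}\label{lem:cross}
Let $\ell\ge1$, and let $\Delta$ be the set of quadruples $(X,Y,X',Y')$ of strings of $192\ell$ bits with $X\ne X'$ and $Y\ne Y'$. Then $\Delta$ is the disjoint union of two sets $\Delta_1$ and $\Delta_2$, each a disjoint union of at most $3\cdot2^{363\ell}$ rectangles. The split is $(X,Y\mid X',Y')$ for $\Delta_1$ and $(Y,X'\mid X,Y')$ for $\Delta_2$.
\end{lem}

For comparison, every set of quadruples is a disjoint union of $2^{384\ell}$ rectangles across either split, obtained by fixing one side.

To prove the lemma, write $X=(\alpha,z,s)$ with parts of $21\ell$, $150\ell$, and $21\ell$ bits. Write $Y=(w,t)$ with parts of $150\ell$ and $42\ell$ bits, and treat $X'$ and $Y'$ likewise. Since $\mathrm{h}(0.28)<0.86$, the fingerprint exists with $\mu=21\ell$, $\nu=150\ell$, and $\rho\nu=42\ell$. Let $\Delta_1$ be the union of the following three subsets of $\Delta$:
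\begin{align*}
 \Gamma_1:&\quad F(\alpha,z,w)=F(\alpha',z',w'),\quad s\ne s',\quad t\ne t';\\
 \Gamma_2:&\quad \alpha=\alpha',\quad z\ne z',\quad Y\ne Y';\\
 \Gamma_3:&\quad \alpha=\alpha',\quad z=z',\quad s\ne s',\quad w\ne w'.
\end{align*}
They are disjoint by (\ref{eq:match}). They fall into rectangles across $(X,Y\mid X',Y')$ when we fix, respectively, $(F(\alpha,z,w),s,t)$, $(\alpha,z,Y)$, and $(X,w)$. Each of these has at most $363\ell$ bits.

The three sets together contain every member of $\Delta$ with $\alpha=\alpha'$. Hence $\Delta_2=\Delta\setminus\Delta_1$ consists of the quadruples outside $\Gamma_1$ with $\alpha\ne\alpha'$ and $Y\ne Y'$. Fix $\alpha$ and $\alpha'$, which determines a set $S$ with $|S|\ge42\ell$. Fix also $s$, $Y'$, the bits of $z$ off $S$, and the truth value of ``$z=w'$ on $S$''. Each of these data depends on one side of $(Y,X'\mid X,Y')$ only. Once they are fixed, (\ref{eq:match}) shows that membership in $\Delta_2$ depends only on $(Y,X')$. We have fixed at most $(42+21+192+108)\ell+1=363\ell+1$ bits, and the lemma follows.

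Now consider the permanent. We may assume that $4$ divides $m$, since trying all columns for up to three last rows costs a factor $n^3$. Let $k=256\ell$, and stop at $u$ if $|B(u)|=1$, or if $|B(u)|=2$ and $|u|=64\ell$. A skeleton then has some number $p$ of two-row blocks, called {\em pairs}, and $r=m-2p$ single rows.

A row that shares its first $64\ell$ bits with at most one other row is charged at most $32\ell$. Any other row is single and is charged at most $64\ell/3+96\ell$. So the number of inner strings is at most
\begin{equation}\label{eq:inner}
  64\ell p+\bigl(128-\tfrac{32}{3}\bigr)\ell r\,.
\end{equation}
Fix a skeleton, and replace by zero the entries that violate its prefixes. By Lemma~\ref{lem:skeleton}, the only remaining condition is that the two rows of each pair receive different suffixes of $192\ell$ bits.

Divide the rows into consecutive quarters $Q_1,\ldots,Q_4$. A pair has {\em type} $ij$ if its rows lie in $Q_i$ and $Q_j$. Combine pairs of type $13$ with pairs of type $24$, one with one, until one of the two types runs out. This gives $G$ quadruples. In each, call the suffixes $X,Y,X',Y'$ in the order of the quarters, and choose either $\Delta_1$ or $\Delta_2$. It suffices to evaluate the sum for each of the $2^G$ choices and add the results. Fix one choice, in which $G_1$ quadruples take $\Delta_1$ and $G_2$ take $\Delta_2$.

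We read the rows in one of two orders. Order~1 is left to right. Order~2 reads $Q_2$, $Q_3$, and $Q_4$ from left to right, and then $Q_1$ from right to left. In both orders the rows read so far form an interval. The first half of order $o$ meets every quadruple in the first side of the split for $\Delta_o$.

Each remaining pair, and each quadruple, is checked by its own nondeterministic automaton, which has one accepting run on valid values and none on invalid ones. The automaton of a pair remembers its first suffix until the second is read, and has a single state before and after. The automaton of a quadruple uses a partition of the chosen set into rectangles. It remembers the first suffix. On reading the second, it guesses a rectangle whose first side contains the two. On reading the third, it guesses a fourth suffix that completes a member of the second side. Finally it verifies that guess. By Lemma~\ref{lem:cross}, in order $o$ it has at most $3\cdot2^{363\ell}$ states at a time if the chosen set is $\Delta_o$, and at most $2^{384\ell}$ otherwise.

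Run these automata together. For each joint state, tabulate the sum over all runs reaching it of the product of the entries read, taken in row order. A step multiplies a tabulated value by an entry, on the left or on the right according to where the new row lies. Only one automaton moves in a step, so there are $\nO(n^3)$ transitions from each joint state. As accepting runs are unique, the final value is the required sum.

It remains to count joint states. Let $p_o^-$ and $p_o^+$ be the numbers of pairs lying entirely in the first and in the second half of order $o$, and let $P_o=p_o^-+p_o^+$. At any moment, the pairs inside the other half have a single state. So there are at most $3^G2^{192\ell p-\sigma_o}$ joint states, where
\[
  \sigma_o=21\ell\,\bigl(G_o+\min\{p_o^-,p_o^+\}\bigr).
\]
Both halves have $m/2$ rows, which gives $|p_o^--p_o^+|\le r/2$ and therefore $\min\{p_o^-,p_o^+\}\ge P_o/2-r/4$. Next we claim that
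\[
  m/2\;\le\;2G+P_1+P_2+r\,.
\]
By symmetry, suppose that type $24$ ran out, and count the $m/2$ rows of $Q_2\cup Q_4$. Pairs of type $24$ supply $2G$ of them, and single rows at most $r$. A pair of type $22$ or $44$ supplies two, and is counted in both $P_1$ and $P_2$. A pair of type $12$, $14$, $23$, or $34$ supplies one, and is counted in one of $P_1$ and $P_2$. Other pairs supply none. This proves the claim, and so
\[
  \sigma_1+\sigma_2\;\ge\;21\ell\,\bigl(G+(P_1+P_2)/2-r/2\bigr)\;\ge\;21\ell\,(m/4-r)\,.
\]
Use the order with the larger $\sigma_o$. By (\ref{eq:inner}) and Lemma~\ref{lem:skeleton}, the skeletons with $p$ pairs cost in total $(mk)^{\nO(m)}n^{\nO(1)}$ times $2$ to the power
\[
  256\ell p+\bigl(128-\tfrac{32}{3}\bigr)\ell r-21\ell\bigl(\tfrac m8-\tfrac r2\bigr)
  \;\le\;\bigl(128-\tfrac{21}{8}\bigr)\ell m\;<\;0.4898\,km\,.
\]
Summing over $p$ proves Theorem~\ref{thm:main}(i).

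\medskip
In commutative semirings the factors can be regrouped freely, and the saving can be iterated. We prove the following general statement.

\begin{thm}\label{thm:sum}
For every $\eps>0$ there is a $\delta>0$ with the following property. Let $M$ be partitioned into groups $M_v$ of at most $\delta m$ rows each, and let $f_v$ map $N^{M_v}$ to a commutative semiring. For an integer $c=c(\eps,m,n)\ge0$, the sum over all injections
\[
  2^c\sum_x\ \prod_v f_v(x|_{M_v})
\]
can be computed in time $m^{\nO(m)}n^{\eps m}$ and space $\nO(1)$, where looking up a value of some $f_v$ counts as one operation.
\end{thm}

The proof has two parts. We first write any system of equality tests as a sum of a bounded number $K$ of simple functions with values in $\{-1,0,1\}$. Adding $1$ to each of them removes the signs, so $K$ plus the system can be summed without subtraction. We then express injectivity as a nonnegative combination of such shifted systems.

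Consider finitely many {\em nodes}, each with an input from a finite set and with a nonnegative {\em weight}, the weights summing to $1$. A {\em wire} of {\em width} $\lambda$ between two nodes tests that a $\lambda$-bit label computed from the input of one equals a $\lambda$-bit label computed from the input of the other. A {\em local test} is any condition on the input of one node. A {\em network} is the indicator function that some given wires and local tests all pass. Its {\em total width} is the sum of the widths of its wires, and the width of a node is the sum over the wires at that node. Merging nodes gives a network again, in which weights add up and wires inside a merged node become local tests.

Given a grouping of the nodes into parts, a {\em box} is a product of one set of inputs for each part. Call a function of all the inputs {\em $(\eps,J)$-simple} if its values lie in $\{-1,0,1\}$ and, for some grouping into parts of weight at most $\eps$, the input space can be partitioned into at most $J$ boxes on each of which the function is constant.

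\begin{lem}\label{lem:network}
For every $0<\eps\le1$ there are $\delta>0$ and an integer $K$ such that the following holds for all $L>0$. If a network has total width at most $L$, and every node has width at most $\delta L$ and weight at most $\delta$, then the network is a sum of $K$ functions that are $(\eps,K2^{\eps L})$-simple.
\end{lem}

Fix $\eps$, and say that $\eta$ is {\em attained} if the statement holds, for some $\delta$ and $K$, with $K2^{\eta L}$ boxes in place of $K2^{\eps L}$. The zero function is simple, so having fewer than $K$ terms is no obstacle.

The value $2$ is attained with $\delta=\eps/2$. Indeed, merge the nodes greedily into at most $2/\eps+1$ parts of weight at most $\eps$. Then fix both labels of every wire, and fix for each part whether its local tests pass. Now put
\[
  \theta=\eps/4,\qquad \gamma=\eps^2/40 .
\]
We show that if $\eta\in[\eps,2]$ is attained, with constants $\delta$ and $K$, then $\eta-\gamma\eps/8$ is attained. Finitely many such steps prove the lemma.

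Choose an integer $g\ge\max\{4/\delta,\,40/(\gamma\eps)\}$. Take a network of total width at most $L$ whose nodes have width at most $\delta'L$ and weight at most $\delta'$, where $\delta'=g^{-14}$. Assign the nodes independently and uniformly to the points of a $g\times g$ grid.

The width between two given points has mean at most $2L/g^4$. Reassigning one node changes it by at most the width of that node. By the Efron--Stein inequality \cite{ES}, its variance is at most the sum of the squared node widths, which is at most $2\delta'L^2$. The weight at a point has mean $1/g^2$ and variance at most $\delta'$. By Chebyshev's inequality and a union bound, some assignment gives every point weight at most $2/g^2$, and every two points width at most
\[
  \lambda=\bigl\lceil 2(1+1/g)L/g^4\bigr\rceil .
\]
Merge the nodes at each point, and concatenate and pad the labels so that any two points are joined by one wire of width exactly $\lambda$. Put $\Lambda=g^4\lambda/2$, so that $\Lambda\le(1+1/g)L+g^4/2$.

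Call a wire {\em straight} if it lies within a row or a column of the grid. The other wires form at most $g^4/4$ {\em crossings}, one for each choice of $i<i'$ and $j<j'$. A crossing consists of a test $X=X'$ between $(i,j)$ and $(i',j')$, and a test $Y=Y'$ between $(i,j')$ and $(i',j)$. Thus the rows of the grid split its labels as $(X,Y\mid X',Y')$, and the columns split them as $(X,Y'\mid Y,X')$.

Let $\mu=\lfloor\gamma\lambda\rfloor$ and $\nu=\lambda-\mu$. Write $X=(\alpha,z)$ and $Y=(w,t)$, where $\alpha$ and $t$ have $\mu$ bits, and treat $X'$ and $Y'$ likewise. Since $\mu\le\nu/7$ and $\mathrm{h}(1/4)<0.82$, the fingerprint exists with $\rho=1/4$. Define
\[
  T=[F(\alpha,z,w)=F(\alpha',z',w')]\,[t=t'] .
\]
By (\ref{eq:match}),
\begin{equation}\label{eq:signed}
  [X=X']\,[Y=Y']\;=\;T-[\alpha\ne\alpha']\,T .
\end{equation}
Substitute (\ref{eq:signed}) at every crossing and expand. Each term is given by the set $U$ of crossings at which the second summand is taken. Up to sign, it is the product of the local tests, the straight wires, the tests $T$ of all crossings, and the tests $[\alpha\ne\alpha']$ of the crossings in $U$.

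We divide the input space into {\em cells} by fixing $\alpha$ and $\alpha'$ at certain crossings. Every cell is a box with respect to the grid points, and hence with respect to every coarser grouping. On each cell, the term will either vanish or agree, up to sign, with a network on $g$ nodes. There are two cases.

If $|U|\le\theta g^4/4$, fix $\alpha$ and $\alpha'$ at the crossings in $U$, which gives at most $2^{\gamma\theta\Lambda}$ cells, and merge each row of the grid. Every $T$ is a wire of width $2\lambda-\mu\le(2-\gamma)\lambda+1$ between two rows. The straight wires between rows have total width at most $\Lambda/g$. So the new network has total width at most
\[
  L'=(1-\gamma/2+1/g)\Lambda+g^4 .
\]

If $|U|>\theta g^4/4$, fix $\alpha$ and $\alpha'$ at all crossings, which gives at most $2^{\gamma\Lambda}$ cells, and merge each column of the grid. The set $S$ of each crossing is now fixed. In (\ref{eq:match}), the two conditions on $S$ are local tests, because one column holds $z$ and $w'$ and the other holds $w$ and $z'$. The rest of $T$ is a wire of width at most $2\lambda-2|S|$ between these columns. If the term does not vanish on the cell, then every crossing in $U$ has $\alpha\ne\alpha'$, and so $2|S|\ge\nu/2\ge2\lambda/5$. So the new network has total width at most
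\[
  L'=(1-\theta/5+1/g)\Lambda .
\]

In both cases $L'\ge\Lambda/2$. Each new node has width at most $g^3\lambda=2\Lambda/g\le\delta L'$ and weight at most $2/g\le\delta$. Since $\eta$ is attained, on each cell the term is a sum of $K$ simple functions with at most $K2^{\eta L'}$ boxes each. Intersect these boxes with the cell.

We now glue the cells together. There are at most $g^g$ groupings of the $g$ new nodes. For each grouping with parts of weight at most $\eps$, and each $j\le K$, define a function cell by cell: it equals the $j$th function of the cell if that function uses the grouping, and it is zero otherwise. These functions sum to the term. Over all $U$ we obtain at most $2^{g^4}g^gK$ simple functions, a number independent of the network. Up to an additive constant, the logarithm of their number of boxes is at most
\[
  \bigl(\eta-\eta\gamma/2+\gamma\theta+2/g\bigr)\Lambda
  \qquad\text{or}\qquad
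  \bigl(\eta-\eta\theta/5+\gamma+2/g\bigr)\Lambda\,,
\]
according to the case. As $\eta\ge\eps$, we have $\eta\gamma/2-\gamma\theta\ge\gamma\eps/4$ and $\eta\theta/5-\gamma\ge\gamma\ge\gamma\eps/4$. Both expressions are therefore at most
\[
  (\eta-\gamma\eps/4+5/g)L+\nO(1)\;\le\;(\eta-\gamma\eps/8)L+\nO(1) .
\]
This completes the step and proves Lemma~\ref{lem:network}.

It remains to find the positive weight that absorbs the signs. In the identity $[y\ne y']=1-[y=y']$, the constant is only as large as the equality test. The next lemma makes it larger by any prescribed factor, at a small cost in the number of terms.

\begin{lem}\label{lem:slack}
Let $D$ divide $k$, let $K'\ge1$, and let $q\ge(K'+1)k$ be a power of two. As a function of $y,y'\in\{0,1\}^k$, the quantity $q^D[y\ne y']$ is a sum of at most $Dq^{2D}2^{2k/D}$ terms of the form
\[
  [y\in Z]\,[y'\in Z']\,\bigl(\beta+\beta'\,[\text{$y$ and $y'$ have the same last $j$ bits}]\bigr),
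\]
where $Z,Z'\subseteq\{0,1\}^k$, $0\le j\le k$, and $\beta,\beta'$ are integers with $0\le K'\beta'\le\beta\le q^D$.
\end{lem}

Cut the strings into $D$ segments of $k/D$ bits. Read a segment $u$ as the list of coefficients of a polynomial over the field with $q$ elements, and let $\pi(u,u')$ be the number of points at which the polynomials of $u$ and $u'$ agree. Then $\pi(u,u)=q$, and $\pi(u,u')\le k$ for $u\ne u'$. Summing over the point and the common value writes $\pi$ as a sum of $q^2$ indicators of rectangles. For strings $(u,z)$ and $(u',z')$ with first segments $u$ and $u'$, and with $\pi=\pi(u,u')$, we have
\begin{equation}\label{eq:slack}
  q\,[(u,z)\ne(u',z')]\;=\;\pi\,[z\ne z']\;+\;[u\ne u']\,\bigl(q-\pi+\pi\,[z=z']\bigr).
\end{equation}
Indeed, both sides equal $q\,[z\ne z']$ if $u=u'$, and both equal $q$ otherwise.

Apply (\ref{eq:slack}) repeatedly to the test $[z\ne z']$, which vanishes when no segment is left. With $u_i,u'_i$ the segments of $y,y'$, with $z_i,z'_i$ the suffixes that follow them, and with $\pi_i=\pi(u_i,u'_i)$, we get
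\[
  q^D[y\ne y']=\sum_{i=1}^D q^{D-i}\,\pi_1\cdots\pi_{i-1}\,[u_i\ne u'_i]\,\bigl(q-\pi_i+\pi_i\,[z_i=z'_i]\bigr).
\]
In the $i$th summand, expand $\pi_1\cdots\pi_{i-1}$ into rectangles and fix the distinct segments $u_i$ and $u'_i$. Then $\pi_i\le k$ is a constant, and $q-\pi_i\ge K'\pi_i$. This proves the lemma.

We can now prove Theorem~\ref{thm:sum}. Assume $\eps\le1$, and put
\[
  \xi=\eps/5,\qquad b=\lceil1/\xi\rceil,\qquad D=\lceil2b/\xi\rceil .
\]
Let $\delta$ and $K$ come from Lemma~\ref{lem:network} applied with $\xi/b$ in place of $\eps$. Let $k$ be a multiple of $D$, let $K'=2Kmb$, and let $q=\nO(mk)$ be the least power of two allowed in Lemma~\ref{lem:slack}. We take $2^c=q^{Dmb}$.

Use the stopping rule $|B(u)|\le b$. Each row is charged at most $k/b$, so there are at most $(mk)^{\nO(m)}2^{\xi mk}$ skeletons. Fix one, and let $E$ be the set of pairs of rows that lie in a common block. Every row is in fewer than $b$ such pairs. By Lemma~\ref{lem:skeleton}, we have to sum over the maps $x$ that have the prescribed prefixes and satisfy $x_i\ne x_j$ for all $ij\in E$.

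Apply Lemma~\ref{lem:slack} to each of these inequalities, expand the product, and multiply by $q^{D(mb-|E|)}$ to reach the common factor $2^c$. This produces at most $(mk)^{\nO(m)}2^{\xi mk}$ terms. In each term, the prefixes and the sets $Z,Z'$ restrict the rows individually, and we enforce them by replacing some values of the $f_v$ with zero. What remains is a positive integer multiple of
\[
  \prod_{e\in E}(\beta_e+\beta'_eT_e)\;=\;\sum_{U\subseteq E}\omega_U T_U\,.
\]
Here $T_e$ is an equality test on at most $k$ bits, $T_U=\prod_{e\in U}T_e$, and $\omega_U=\prod_{e\in U}\beta'_e\prod_{e\notin U}\beta_e$. The constant term dominates:
\[
  \sum_{U\ne\emptyset}\omega_U\;\le\;\omega_\emptyset\bigl((1+1/K')^{|E|}-1\bigr)\;\le\;\omega_\emptyset/K\,.
\]
Consequently, all the coefficients in
\begin{equation}\label{eq:shift}
  \sum_{U\subseteq E}\omega_U T_U\;=\;\Bigl(\omega_\emptyset-K\sum_{U\ne\emptyset}\omega_U\Bigr)\cdot1+\sum_{U\ne\emptyset}\omega_U\,(K+T_U)
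\end{equation}
are nonnegative integers. They do not depend on the input, and multiplying by one of them takes $\nO(m\log q)$ additions.

The first summand of (\ref{eq:shift}) leaves the groups independent, so its contribution is a product of sums over the sets $N^{M_v}$. For the other summands, regard $T_U$ as a network whose nodes are the groups, with weights $|M_v|/m\le\delta$. Put $L=mbk$. The total width is at most $L$, and the node $v$ has width at most $|M_v|bk\le\delta L$. Lemma~\ref{lem:network} gives $T_U=R_1+\cdots+R_K$ with simple functions $R_j$, and hence
\[
  K+T_U\;=\;\sum_{j=1}^K(1+R_j)\,.
\]
The function $1+R_j$ is constant, with value $0$, $1$, or $2$, on each of at most $K2^{\xi mk}$ boxes that partition $N^M$. By commutativity, the sum of $\prod_vf_v$ over a box is a product of one sum for each part. A part contains at most $\xi m$ rows, so a box costs $\nO(m2^{\xi mk})$ operations.

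Multiplying the numbers of skeletons, terms, sets $U$, and boxes by the cost of a box gives $(mk)^{\nO(m)}2^{4\xi mk}\le m^{\nO(m)}n^{\eps m}$. The whole computation is a sum of products of sums of products, with natural numbers as coefficients, so a constant number of registers suffices. This proves Theorem~\ref{thm:sum}.

The two remaining statements follow quickly. Let $\delta$ be as in Theorem~\ref{thm:sum}. For Theorem~\ref{thm:main}(ii), sum directly if $m<1/\delta$. Otherwise cut the rows into $\nO(1/\delta)$ intervals $M_v$ of at most $\delta m$ rows. Expand each entry of $a_{1x_1}\cdots a_{mx_m}$ over the matrix indices at the boundaries of the intervals. For each of the $d^{\nO(1)}$ choices of these indices we get a sum as in Theorem~\ref{thm:sum}, in which $f_v$ is one entry of the product of the matrices of $M_v$. Such an entry can be computed when needed, in time $\nO(md^2)$ and space $\nO(d)$.

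For Theorem~\ref{thm:sub}, take a rooted tree decomposition of $H$ of width $\tau$. Repeatedly choose a lowest bag whose subtree contains more than $\delta m/2$ remaining vertices, delete the vertices of that bag, and set the rest of the subtree aside. This deletes at most $2(\tau+1)/\delta$ vertices and leaves components of at most $\delta m/2$ vertices. If at least half of the vertices are deleted, then $m=\nO(\tau+1)$ and we sum directly. Otherwise, try all injective images of the deleted vertices, and apply Theorem~\ref{thm:sum} with the components as groups. The function $f_v$ is the product of the $W_{ij}$ over the edges that meet the component, or zero if the component uses an image already taken. The edges between deleted vertices contribute a common factor.

\medskip
We close with the limits of these results. They concern $n$ large compared with $m$. For square matrices, subtraction-free evaluation needs $\Omega(2^n)$ operations \cite{JS}, whereas $\nO((2-\eps)^n)$ suffice in commutative rings for some $\eps>0$ \cite{Curticapean}. In Theorem~\ref{thm:sub} the treewidth cannot be dropped. Giving each vertex of $H$ its own set of images yields the colourful subgraph polynomial, which for fixed $H$ needs monotone circuits of size $\Omega(n^{\tau+1})$ \cite{KPR}.

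Nor can the exponent $\eps m$ be reached in arbitrary semirings, or even in arbitrary rings. For even $m$ and $n\ge m^2$, give rows $i$ and $i+m/2$ a private set of $q=\lfloor2n/m\rfloor$ columns. In the $j$th of these columns, place a noncommuting variable $y_j$ in row $i$, and place $(y_1+\cdots+y_q)/(q-1)-y_j$ in row $i+m/2$. All other entries are zero. The permanent is then the sum of $ww$ over all words $w$ of length $m/2$ in the $y_j$, for which Raz \cite{Raz} proves a lower bound of $q^{\Omega(m)}$ operations. So the best exponent in Theorem~\ref{thm:main}(i) is linear in $m$, and we have shown that its slope is below $1/2$. We do not know this slope, nor whether the factor $2^c$ can be avoided in Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:sub}.

\end{document}
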